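# The price of unknown per-coordinate step sizes in stochastic optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive gradient methods are meant to find good per-coordinate step sizes on their own. We determine what this costs for smooth, strongly convex stochastic problems. Let $\kappa$ be the condition number of a problem and $\tilde\kappa$ its condition number after the best rescaling of the coordinates. When the sample losses share a minimizer, stochastic gradient descent (SGD) with the right step sizes needs about $\tilde\kappa\log(1/\epsilon)$ samples. We prove that when the step sizes are unknown, the optimal sample complexity is
$$\Theta\big(\min\{\sqrt{\kappa\tilde\kappa},\ \tilde\kappa^{3/2}\}\,\log(1/\epsilon)\big),$$
up to an additive term that is nearly linear in $\tilde\kappa$. The lower bound applies to every randomized algorithm that queries gradients of fresh samples, whatever its memory. In particular, no adaptive method of this kind can match well-tuned SGD.

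The upper bound comes from an accelerated method that uses linear memory and two gradient evaluations per sample. It also works when the best preconditioner is an arbitrary unknown matrix and when there is noise at the optimum. It thereby extends the $\sqrt{\kappa\tilde\kappa}$ rate of accelerated SGD, and its statistical error term, from least squares to general smooth, strongly convex losses.

## 1 Introduction

Practical stochastic optimizers add two ingredients to SGD: momentum and per-coordinate step sizes. Kidambi et al. (2018) examined the first in the stochastic first order oracle (SFO) model, where each gradient comes from one fresh sample. They gave regression problems on which no tuning of the heavy ball method improves on SGD by more than a constant factor.

On the same problems, the accelerated SGD (ASGD) of Jain et al. (2018) reduces the time scale of convergence from $\kappa$ to $\sqrt{\kappa\tilde\kappa}$. The *statistical condition number* $\tilde\kappa$ is the condition number that remains after ideal preconditioning. So ASGD recovers half of the benefit of that preconditioner, on a logarithmic scale, without ever computing it.

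The second ingredient promises more. Methods such as AdaGrad (Duchi et al., 2011) and Adam (Kingma and Ba, 2015) try to learn a diagonal preconditioner. In the instances of Kidambi et al. the ideal preconditioner is in fact diagonal, so a method that learned it would converge on the time scale $\tilde\kappa$ and beat ASGD. Kidambi et al. regard adaptivity and acceleration as separate sources of improvement, and propose combining them. This raises the following question:

*If a rescaling of the coordinates makes a stochastic problem well conditioned, how fast can the problem be solved by an algorithm that is not told the rescaling?*

We answer this question for smooth, strongly convex losses. As long as $\kappa\le\tilde\kappa^2$, the answer is exactly the ASGD rate $\sqrt{\kappa\tilde\kappa}$. A rotation invariant algorithm attains it, so knowing that the preconditioner is diagonal is of no help. For larger $\kappa$, a crude rescaling reduces $\kappa$ to $O(\tilde\kappa^2)$, and adaptivity can achieve nothing further.

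### 1.1 Contributions

1. In Section 3 we prove that every algorithm needs $\Omega(\min\{\sqrt{\kappa\tilde\kappa},\tilde\kappa^{3/2}\}\log(1/\epsilon))$ samples, even though the ideal preconditioner is diagonal and there is no noise at the optimum.
2. In Section 4 we give a streaming algorithm that needs $O(\sqrt{\kappa\tilde\kappa}\log(1/\epsilon)+\sigma^2/\epsilon)$ samples for general convex losses. Both $\tilde\kappa$ and the noise level $\sigma^2$ are measured in a norm that the algorithm does not know.
3. We combine this algorithm with a rescaling step and match the lower bound for all $\kappa\ge\tilde\kappa$ (Corollary 5).

In short, *not knowing the per-coordinate step sizes costs a factor of $\sqrt{\tilde\kappa}$ in the worst case, and stochastic acceleration keeps the cost from being any higher.*

## 2 Notation

We minimize $f(w)=\mathbb E f_\xi(w)$ over $\mathbb R^d$, where $\mathbb E\nabla f_\xi=\nabla f$. The minimizer is $w^*$ and the minimum is $f^*$. We write $\|w\|_{\mathbf M}^2=w^\top\mathbf Mw$ and
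$$B(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle .$$
A function is $\mathbf M$-smooth if its Bregman divergence $B(x,y)$ is always at most $\frac12\|x-y\|_{\mathbf M}^2$. It is $\mathbf M$-strongly convex if the divergence is always at least that.

**Oracle.** In one step of the *$K$-point SFO*, the algorithm names $K$ points. A fresh sample $\xi$ is then drawn, and the algorithm receives the value and gradient of $f_\xi$ at those points. The model of Kidambi et al. has $K=1$. A mini-batch of size $b$ counts as $b$ steps.

**Assumptions.** There are numbers $L,\mu,\tilde\kappa>0$ and a matrix $\mathbf D\succ0$ such that, for all $x,y$:

- **(A1)** $f$ is $\mu\mathbf I$-strongly convex and $\mathbf D$-strongly convex.
- **(A2)** $\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(y)\|^2\le 2L\,B(x,y)$.
- **(A3)** $\mathbb E\|\nabla f_\xi(x)-\nabla f_\xi(y)\|_{\mathbf D^{-1}}^2\le 2\tilde\kappa\,B(x,y)$.

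Set
$$\kappa=L/\mu,\qquad \sigma^2=\mathbb E\|\nabla f_\xi(w^*)\|_{\mathbf D^{-1}}^2 .$$
Conditions (A1) and (A3) force $\tilde\kappa\ge1$. By increasing $L$ we may assume $\kappa\ge\tilde\kappa$. Algorithms know the scalar parameters but not $\mathbf D$.

For least squares, with $\mathbf D$ equal to the Hessian $\mathbf H$, these are exactly the $\kappa$ and $\tilde\kappa$ of Jain et al. (2018). In that case $\sigma^2=\operatorname{tr}(\mathbf H^{-1}\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is the gradient covariance at $w^*$.

**The diagonal class.** A problem belongs to $\mathcal F(\kappa,\tilde\kappa)$ if, for some $L/\mu\le\kappa$ and some *diagonal* $\mathbf D\succ0$:

- (A1) holds;
- every $f_\xi$ is convex, $L\mathbf I$-smooth and $\tilde\kappa\mathbf D$-smooth;
- every $f_\xi$ is minimized at $w^*$.

By co-coercivity, these problems satisfy (A2) and (A3), and they have $\sigma=0$. Finally, let
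$$\tau=\min\{\sqrt{\kappa\tilde\kappa},\ \tilde\kappa^{3/2}\}.$$

## 3 Suboptimality of Adaptive Step Sizes

The benchmark is SGD with the right step sizes. Its rate is standard.

**Proposition 1.** *On $\mathcal F(\kappa,\tilde\kappa)$, the iteration $w_{t+1}=w_t-(\tilde\kappa\mathbf D)^{-1}\nabla f_{\xi_t}(w_t)$ satisfies*
$$\mathbb E f(w_t)-f^*\le\tilde\kappa\,e^{-t/\tilde\kappa}\,(f(w_0)-f^*).$$

*Proof.* Co-coercivity gives
$$\|w_{t+1}-w^*\|_{\mathbf D}^2\le\|w_t-w^*\|_{\mathbf D}^2-\tilde\kappa^{-1}\langle\nabla f_{\xi_t}(w_t),w_t-w^*\rangle .$$
The inner product has conditional mean at least $\|w_t-w^*\|_{\mathbf D}^2$. Iterate, and convert distances to function values. ∎

The main result of this section shows that this rate cannot be reached without $\mathbf D$.

**Theorem 2.** *There are absolute constants $C_0,C$ with the following property. Let $\kappa\ge\tilde\kappa\ge C_0$ and $K,t\ge1$. There is a dimension $d$, with $\log d=O(\log(K\tilde\kappa)+t/\tau)$, such that for every randomized algorithm taking $t$ steps of the $K$-point SFO, there is a problem in $\mathcal F(\kappa,\tilde\kappa)$ on $\mathbb R^d$ on which its output $\hat w$ satisfies*
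$$f(\hat w)-f^*\ \ge\ 10^{-3}\exp\Big(-\frac{Ct}{\tau}\Big)\big(f(0)-f^*\big)$$
*with probability at least $3/4$.*

The theorem places no restriction on memory, on computation or on the size of the queries. It remains true if the oracle also returns Hessians or any other local information about $f_\xi$.

We outline the instance for $\kappa\approx\tilde\kappa^2$. Appendix A has the full proof.

The coordinates are divided into blocks that must be solved in order. Reducing the error by a constant factor requires solving about $\sqrt{\tilde\kappa}$ blocks. In each block, a hidden half of the coordinates is *soft*, with curvature between about $1/\tilde\kappa$ and $1$. The other half is *stiff*, with curvature between about $1$ and $\tilde\kappa$. To solve a block, the algorithm must move the soft half while leaving the stiff half behind.

Each sample monitors a random $\Theta(1/\tilde\kappa)$ fraction of the stiff coordinates. Their high curvature lets this small fraction detect a query that moves both halves together. At such a query, the loss treats all coordinates that have never been monitored in the same way, and it hides all later blocks. Each block therefore takes $\Omega(\tilde\kappa)$ samples, which gives the time scale $\tilde\kappa^{3/2}$.

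## 4 Algorithm

Algorithm 1 keeps an anchor $w_s$, a long-step iterate $z$, and an estimate $G_s$ of $\nabla f(w_s)$. Each epoch resembles an epoch of accelerated SVRG. However, the gradient at the anchor is never recomputed. It is carried over from the previous anchor using $O(\tilde\kappa)$ samples.

---

**Algorithm 1** Accelerated SGD for convex losses

**Input:** initial point $w_0$, parameters $L$ and $\tilde\kappa$, number of epochs $S$.

1. Set $b=\lceil48\tilde\kappa\rceil$ and $z=w_0$. Let $G_0$ be the mean of $\nabla f_\xi(w_0)$ over $b$ fresh samples.
2. For $s=1,\dots,S$, with $\theta_s=\frac2{s+3}$ and $\eta_s=\frac{s+2}{8L}$:
   - For $k=1,\dots,b$, draw a fresh $\xi$ and set
     $$y_k=z-\eta_sG_{s-1},\qquad x_k=(1-\theta_s)w_{s-1}+\theta_sy_k,$$
     $$z\leftarrow y_k-\eta_s\big(\nabla f_\xi(x_k)-\nabla f_\xi(w_{s-1})\big).$$
   - Set $w_s=x_k$ for an independent, uniformly random $k\in\{1,\dots,b\}$.
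   - Let $G_s$ be $(1-\theta_s)G_{s-1}$ plus the mean of $\nabla f_\xi(w_s)-(1-\theta_s)\nabla f_\xi(w_{s-1})$ over $b$ fresh samples.

**Output:** $w_S$.

---

The algorithm takes $(2S+1)b$ steps of the 2-point SFO. If the random index is drawn at the start of each epoch, it stores $O(1)$ vectors.

**Theorem 3.** *Assume (A1)–(A3) for some $\mathbf D\succ0$, not necessarily diagonal. Then*
$$\mathbb Ef(w_S)-f^*\le\frac{15\,\kappa}{\tilde\kappa S^2}\big(f(w_0)-f^*\big)+\frac{\sigma^2}{\tilde\kappa S}.$$
*Given $\Delta\ge f(w_0)-f^*$ and $\epsilon\le\Delta/2$, restarting the algorithm yields expected error at most $\epsilon$ from*
$$O\Big(\sqrt{\kappa\tilde\kappa}\,\log\frac\Delta\epsilon+\frac{\sigma^2}\epsilon\Big)$$
*samples.*

The proof is in Appendix B. It treats the error in $G_s$ as a slowly changing linear tilt of the objective. Acceleration amplifies only the noise of the inner steps, and that noise vanishes at the anchor. The effect of the tilt is bounded through strong convexity, so it can be measured in the norm $\|\cdot\|_{\mathbf D^{-1}}$. This is why $O(\tilde\kappa)$ samples per epoch suffice.

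When $\mathbf D$ is diagonal, we can first remove the excess of $\kappa$ over $\tilde\kappa^2$.

**Proposition 4.** *On $\mathcal F(\kappa,\tilde\kappa)$ with $\kappa\ge3$, an algorithm using $O(\tilde\kappa\log\kappa\,\log(2d\log\kappa))$ steps of the 2-point SFO finds, with probability at least $0.9$, a diagonal $\mathbf Q$ with $\mathbf D\preceq\mathbf Q\preceq8\tilde\kappa\mathbf D$.*

The proof is in Appendix C.

**Corollary 5.** *Let $\kappa\ge\tilde\kappa\ge C_0$, $K\ge2$ and $\epsilon\le10^{-4}$. Consider the task of reducing $f-f^*$ by a factor $\epsilon$, with probability at least $1/2$, on $\mathcal F(\kappa,\tilde\kappa)$ with the $K$-point SFO.*

- *If $\kappa\le\tilde\kappa^2$, the optimal number of samples is $\Theta(\sqrt{\kappa\tilde\kappa}\log(1/\epsilon))$.*
- *If $\kappa>\tilde\kappa^2$, then $\Omega(\tilde\kappa^{3/2}\log(1/\epsilon))$ samples are necessary, already in dimension $\operatorname{poly}(K\tilde\kappa/\epsilon)$. In every dimension, $O(\tilde\kappa^{3/2}\log(1/\epsilon)+\tilde\kappa\log\kappa\,\log(2d\log\kappa))$ samples suffice.*

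*Proof.* The lower bounds follow from Theorem 2. The first upper bound follows from Theorem 3 and Markov's inequality. For the second, apply Theorem 3 to the losses $f_\xi(\mathbf Q^{-1/2}\,\cdot)$. They satisfy (A1)–(A3) with the same $\tilde\kappa$, with $L=\tilde\kappa$ and with $\mu=1/(8\tilde\kappa)$. ∎

## 5 Related Work

**Stochastic acceleration.** Jain et al. (2018) proved the $\sqrt{\kappa\tilde\kappa}$ rate for least squares, with one gradient per sample, and asked about general convex problems. Kidambi et al. (2018) and Liu and Belkin (2020) showed that the heavy ball and Nesterov methods do not attain it. Morwani et al. (2026) study the dependence on batch size. The result closest to Theorem 3 is that of Chen et al. (2026), who accelerate single-pass SGD for generalized linear prediction. Theorem 3 needs no linear-model structure.

**General convex losses.** Woodworth and Srebro (2021) show that smoothness and a common minimizer alone do not permit a better sample complexity than that of SGD. This is consistent with our bounds at $\tilde\kappa=\kappa$. Vaswani et al. (2019) obtain acceleration under a strong growth condition, which bounds the noise by the norm of the full gradient.

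Streaming SVRG (Frostig et al., 2015) also uses two gradients per sample and has a sharp statistical term, but its burn-in is at least linear in $\kappa$. Jiang and Pananjady (2026) obtain a burn-in of $\tilde O(\tilde\kappa)$ for least squares by working in the Hessian norm, which must be supplied.

**Learning diagonal preconditioners.** With exact gradients, Kunstner et al. (2023) match optimally preconditioned gradient descent up to a factor $O(\sqrt d)$. Online scaling methods compete with the best preconditioner asymptotically (Gao et al., 2025), and Zhang et al. (2026) develop stochastic versions. For matrices, Jambulapati et al. (2023) show that Jacobi scaling achieves the square of the optimal condition number. Proposition 4 is a stochastic, non-quadratic version of that fact, with an estimator in the style of Bekas et al. (2007).

Carmon and Hinder (2024) prove lower bounds for adapting to unknown scalar parameters. We know of no earlier lower bound that separates all adaptive methods from diagonally preconditioned SGD by a power of the condition number.

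**Techniques.** Our inner loop follows Katyusha (Allen-Zhu, 2017) and its simplification by Zhou et al. (2018), with an optimistic step (Rakhlin and Sridharan, 2013). The update of $G_s$ is the STORM estimator (Cutkosky and Orabona, 2019), a relative of SARAH (Nguyen et al., 2017). Dahan and Levy (2025) combine that estimator with iterate averaging in convex problems. The new step here is to analyze its error in a second, unknown norm.

The lower bound builds on maxima of staggered affine functions (Nemirovski and Yudin, 1983) and on hiding information in high dimension (Woodworth and Srebro, 2016). The $K$-point oracle and the use of rarely informative samples appear in Arjevani et al. (2023).

## 6 Conclusions and Future Directions

The rate $\sqrt{\kappa\tilde\kappa}$ is attainable for general smooth, strongly convex losses. For $\kappa\le\tilde\kappa^2$, no use of per-coordinate step sizes improves it in the worst case.

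Three questions remain open.

- Our lower bound covers one gradient per sample, but our upper bound uses two. We do not know whether one suffices.
- The lower bound concerns fresh samples. It does not cover algorithms that store a loss and query it again later.
- The hard instances are high dimensional and not quadratic. It would be useful to know which structural assumptions remove the factor $\sqrt{\tilde\kappa}$.

## Appendix A. Suboptimality of Adaptive Step Sizes: Proof of Theorem 2

We first build a random *base instance* that is hard for algorithms using $N$ samples. Fix integers $T\ge1$ and $N\ge0$, and set
$$m=4T^2,\qquad r=\lceil8\log(20(N+1))\rceil,\qquad M=rm,\qquad \nu=\frac1{200T^2},$$
$$J=\lfloor N/T^2\rfloor+1+T,\qquad a_j=\Big(1-\frac1{2T}\Big)^{j-1}.$$
Note that $\sum_{l\ge j}a_l\le2Ta_j$. A point is written $x=(x_1,\dots,x_J)$ with $x_j\in\mathbb R^n$. Here $n$ is a large multiple of $2M$, chosen last.

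**Hidden structure.** For each block, independently, draw a uniform vector $v\in\{\pm n^{-1/2}\}^n$. Independently of $v$, partition the coordinates of the block uniformly at random into a *soft* set of size $n/2$ and $M$ *pieces* of size $n/(2M)$. The pieces are indexed by $k\in[r]\times[m]$. Their union is the *stiff* set.

For a set $A$ of coordinates, let
$$\operatorname{av}_A(x)=\frac n{|A|}\sum_{i\in A}v_ix_i,$$
so that $\operatorname{av}_A(v)=1$. Let $X$, $Y_k$ and $\bar Y$ denote this linear functional for the soft set, for piece $k$ and for the stiff set. Put
$$p=\tfrac12(X+\bar Y)=\langle v,\cdot\rangle,\qquad u=\tfrac12(X-\bar Y).$$
By Cauchy–Schwarz,
$$X(h)^2\le2\|h_{\rm soft}\|^2,\qquad \sum_kY_k(h)^2\le2M\|h_{\rm stiff}\|^2,\qquad p(h)^2+u(h)^2\le\|h\|^2. \tag{1}$$
A subscript $j$ indicates the block.

**Samples.** A sample $\xi\subset[r]\times[m]$ contains one uniform, independently chosen element from each of the $r$ rows. The loss has two main parts. Both depend on a tolerance $\zeta$.

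**The curvature term.** On a single block, let $\psi(x,\zeta)=\min_{z\ge0}\Psi(x,z,\zeta)$, where
$$\begin{aligned}\Psi={}&\tfrac12\|x-zv\|^2+\tfrac12(z+3\zeta)^2+\tfrac12(-p-z-\zeta)_+^2\\&+\frac1r\sum_{k\in\xi}(4Y_k-z-4\zeta)_+^2-\tfrac14(X-z-3\zeta)_+^2 .\end{aligned}$$
The last term flattens the soft direction, but only where $X$ exceeds the level $z$ set by the sampled pieces.

**The ordering term.** Let $\beta_j=12Ta_j+4(J-j)\zeta$, and define the affine functions
$$\ell_{jk}=Y_{jk}-p_j+\beta_j+(3a_j+2\zeta)\mathbf 1[k\in\xi],\qquad \ell_{j0}=-\tfrac12u_j+\beta_j-3a_j .$$
The index $k$ always denotes a piece, and the index $0$ is treated separately. For weights $\pi=(\pi_{jk},\pi_{j0})$, write $\omega_j=\sum_k\pi_{jk}$. Let
$$\Pi=\Big\{\pi\ge0:\ \sum_{l\ge j}(\omega_l+\pi_{l0})\le a_j\ \text{ for all }j\Big\},$$
$$\Gamma(x,\zeta)=\max_{\pi\in\Pi}\big[\langle\pi,\ell\rangle-R(\pi)\big],\qquad R(\pi)=\frac12\sum_j\Big(\omega_j^2+\pi_{j0}^2+r\sum_k\pi_{jk}^2\Big).$$

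**The loss.** Let $R_0=50T^{3/2}$ and $\rho(x)=\sqrt{R_0^2+(\|x\|-R_0)_+^2}$. Define
$$F(x,\zeta)=\Gamma(x,\zeta)+\sum_j\psi_j(x_j,\zeta)+\frac\nu2\|x\|^2,\qquad f_\xi(x)=F(x,\delta\rho(x)).$$
Here $\delta=a_J/\operatorname{poly}(T,J,r)$ for a sufficiently large fixed polynomial. In particular, $\delta$ does not depend on $n$. The factor $\rho$ lets the tolerance grow with the size of the query.

The proof rests on three lemmas. The first two place the instance in the diagonal class.

**Lemma 6.** *Let $\mathbf D$ be diagonal, with entries $\nu/2$ on soft coordinates and $1/2$ on stiff coordinates. Every $f_\xi$ is $\mathbf D$-strongly convex, $1600T^2\,\mathbf D$-smooth and $268T^2\,\mathbf I$-smooth.*

**Lemma 7.** *All the $f_\xi$ have the same minimizer $x^*$. It satisfies $\|x^*\|<R_0$ and $u_j(x^*)\ge16Ta_j$ for all $j$. Moreover, $f(0)-f^*\le16T$.*

The third lemma limits what one sample reveals. Fix a block $j$ and a set $U$ of piece indices, to be thought of as the undisclosed pieces of block $j$. Call $x$ *$(j,U)$-blind* if
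$$|X_l(x)|,\ |Y_{lk}(x)|<\delta\rho(x)\quad\text{for all }l>j\text{ and all }k,$$
$$|Y_{jk}(x)-X_j(x)|<\delta\rho(x)\quad\text{for all }k\in U.$$

**Lemma 8.** *There is a function $\tilde f$ that depends only on $\xi$, $j$, $U$, the hidden structure of the blocks before $j$, the vector $v_j$, and the pieces of block $j$ with indices outside $U\setminus\xi$, and that has the following property. If $|\xi\cap U|\ge r/2$, then $f_\xi=\tilde f$ on the open set of $(j,U)$-blind points.*

### A.1 Proofs

**Proof of Lemma 6.** We first fix $\zeta$ and treat the two main terms.

*The curvature term.* Put $y=x-zv$, so that $X(y)=X(x)-z$. Then
$$\tfrac12\|y_{\rm soft}\|^2-\tfrac14(X(y)-3\zeta)_+^2=\Big[\tfrac12\|y_{\rm soft}\|^2-\tfrac14X(y)^2\Big]+\tfrac14\Big[X(y)^2-(X(y)-3\zeta)_+^2\Big].$$
Both brackets are convex, the first by (1).

Since $\|v_{\rm stiff}\|^2=1/2$, we have $\|y_{\rm stiff}\|^2+z^2\ge\frac12\|x_{\rm stiff}\|^2$ as quadratic forms in $(x,z)$. Hence $\Psi-\frac14\|x_{\rm stiff}\|^2$ is jointly convex in $(x,z)$. It follows that $\psi-\frac14\|x_{\rm stiff}\|^2$ is convex.

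For each $z$, (1) shows that $\Psi-\|x\|^2-32m\|x_{\rm stiff}\|^2$ is concave in $x$. A minimum of concave functions is concave, so the same is true with $\psi$ in place of $\Psi$.

*The ordering term.* The function $\Gamma$ is convex in $x$. Let $\pi$ be the maximizer at $x$. For $\pi+\pi'\in\Pi$, the objective at $x$ is at most $\Gamma(x,\zeta)-R(\pi')$. Young's inequality then bounds the Bregman divergence of $\Gamma$ along a displacement $h$ by
$$\sum_j\Big[\tfrac12p_j(h)^2+\tfrac18u_j(h)^2+\frac1{2r}\sum_kY_{jk}(h)^2\Big]\le\tfrac12\|h\|^2+m\|h_{\rm stiff}\|^2 .$$

The function $\Psi$ has a Lipschitz gradient and is $1$-strongly convex in $z$. The function $R$ is $1$-strongly convex. So the optimal $z$ and $\pi$ are unique and Lipschitz in $(x,\zeta)$. By Danskin's theorem, $F$ has a $\Lambda$-Lipschitz gradient in $(x,\zeta)$, with $\|\nabla F(0,0)\|\le\Lambda$. By (1) we may take $\Lambda=\operatorname{poly}(T,J,r)$, independently of $n$.

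Adding the bounds above gives, for $h=x-x'$,
$$\nu\|h\|^2+\tfrac12\|h_{\rm stiff}\|^2\le\langle\nabla_xF(x,\zeta)-\nabla_xF(x',\zeta),h\rangle\le(3+\nu)\|h\|^2+66m\|h_{\rm stiff}\|^2. \tag{2}$$

*The varying tolerance.* Let $P$ be the projection onto the ball of radius $R_0$. Then $\nabla\rho(x)=(x-Px)/\rho(x)$, which gives
$$\|\nabla\rho\|\le1,\qquad \|\nabla\rho(x)-\nabla\rho(x')\|\le2\|h\|/\rho(x).$$
Also $\|x\|\le\sqrt2\rho(x)$, so $|\partial_\zeta F(x,\delta\rho(x))|\le4\Lambda\rho(x)$.

We have $\nabla f_\xi=\nabla_xF+\delta\,\partial_\zeta F\,\nabla\rho$. Taking $\zeta=\delta\rho(x)$, we obtain
$$\big\|\nabla f_\xi(x)-\nabla f_\xi(x')-[\nabla_xF(x,\zeta)-\nabla_xF(x',\zeta)]\big\|\le(1+8+2)\Lambda\delta\|h\|\le\tfrac\nu2\|h\| .$$
The three contributions come from changing $\zeta$ in $\nabla_xF(x',\cdot)$, changing $\nabla\rho$, and changing $\partial_\zeta F$.

Together with (2), this shows that $f_\xi$ is $\mathbf D$-strongly convex. It also shows that $f_\xi$ is smooth with respect to the diagonal matrix with entries $4$ on soft coordinates and $67m=268T^2$ on stiff coordinates. Both smoothness claims follow. ∎

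**Proof of Lemma 7.** In the ball of radius $R_0$, the tolerance is the constant $\zeta=\delta R_0$. We look for a minimizer of the form
$$x_j^*=X_j^*\,v_{j,\rm soft}+Y_j^*\,v_{j,\rm stiff}.$$
Put $u_j^*=(X_j^*-Y_j^*)/2$, and let $(X_j^*,Y_j^*,\pi_j^*)$ solve the linear system
$$3\zeta+\nu X_j^*=\tfrac12\pi_j^*,\qquad (1+\nu)Y_j^*=-\tfrac12\pi_j^*,\qquad \pi_j^*=\beta_j-3a_j-\tfrac12u_j^*. \tag{3}$$
For $\zeta=0$, the solution has
$$\pi_j^*=\frac{(12T-3)a_j}{1+\frac1{8\nu}+\frac1{8(1+\nu)}}<\frac{0.48\,a_j}T,\qquad (24T-7)a_j<u_j^*<(24T-6)a_j .$$
The solution is affine in $\zeta$, with coefficients bounded by $\operatorname{poly}(T,J)$. So for our choice of $\delta$,
$$0<\pi_j^*\le\frac{a_j}{2T},\qquad 16Ta_j\le u_j^*\le24Ta_j,$$
$$X_j^*>3\zeta,\qquad Y_j^*<0<X_j^*+Y_j^*,\qquad 4J\zeta<a_J .$$
In particular, $\|x^*\|^2\le2\sum_j(u_j^*)^2\le2304\,T^3<R_0^2$.

We now compute $\nabla f_\xi(x^*)$. At $x_j^*$, the derivative of $\Psi$ in $z$ at $z=0$ is $\frac12(3\zeta-Y_j^*)>0$. So $z=0$ is optimal, and
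$$\nabla_x\psi_j=3\zeta\,v_{j,\rm soft}+Y_j^*\,v_{j,\rm stiff}.$$

For every piece $k$, we have $\ell_{jk}(x^*)\le-u_j^*+(12T+3)a_j+4J\zeta<0$. Also $\ell_{j0}(x^*)=\pi_j^*$. So the objective in $\Gamma$ is maximized over the nonnegative orthant at $\pi_{jk}=0$, $\pi_{j0}=\pi_j^*$. This point lies in $\Pi$, and therefore
$$\nabla_{x_j}\Gamma=-\tfrac12\pi_j^*(v_{j,\rm soft}-v_{j,\rm stiff}).$$
The first two equations of (3) now give $\nabla f_\xi(x^*)=0$ for every $\xi$.

Finally, $\psi(\cdot,\zeta)$ is convex and equals $\frac12\|x\|^2+\frac92\zeta^2$ near the origin, so the origin minimizes it. Since $\Gamma\ge0$ and $a_1=1$,
$$f_\xi(0)-f_\xi(x^*)\le\Gamma(0,\zeta)\le12T+3+4J\zeta\le16T. \qquad ∎$$

**Proof of Lemma 8.** Obtain $\tilde f$ from $f_\xi$ by three changes:

1. Replace $\psi_l$ by $\frac12\|x_l\|^2+\frac92\zeta^2$ for every $l>j$.
2. Delete the last term of $\Psi$ in block $j$.
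3. In $\Gamma$, set to zero all weights of blocks $l>j$, the weight $\pi_{j0}$, and the weights $\pi_{jk}$ for $k\in U\setminus\xi$.

The result depends only on the stated data. Let $x$ be blind and let $\zeta=\delta\rho(x)$. We check that none of the changes affects the value at $x$.

*Change 1.* For $l>j$ we have $|p_l|<\zeta$. At $z=0$ every positive part in $\Psi$ vanishes, and $\partial_z\Psi=3\zeta-p_l>0$. So $z=0$ is optimal, and $\psi_l$ has the stated value.

*Change 2.* Let $z$ minimize the modified function in block $j$. Its derivative at $z$ is nonnegative, so
$$\frac2r\sum_{k\in\xi}(4Y_{jk}-z-4\zeta)_+\le2z+3\zeta-p_j-(-p_j-z-\zeta)_+\le3z+4\zeta .$$
At least $r/2$ of the terms on the left have $Y_{jk}>X_j-\zeta$. Therefore $4X_j-z-8\zeta\le3z+4\zeta$, that is, $X_j\le z+3\zeta$.

The deleted term and its derivative thus vanish at $z$. Since the original $\Psi$ is convex in $z$, the same $z$ minimizes it, with the same value.

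*Change 3.* Let $\pi$ be the maximizer in the original $\Gamma$. The partial derivatives of the objective at $\pi$ are
$$g_{lk}=\ell_{lk}-\omega_l-r\pi_{lk},\qquad g_{l0}=\ell_{l0}-\pi_{l0}.$$
Put $\lambda=\max_kg_{jk}$. Moving weight from any index in a block $l\ge j$ to a piece of block $j$ preserves membership in $\Pi$. So every index in a block $l\ge j$ whose partial derivative is less than $\lambda$ has weight zero.

Averaging $g_{jk}$ over $k\in\xi\cap U$, and using $X_j-p_j=u_j$, gives
$$\lambda\ge u_j+\beta_j+\zeta+3a_j-3\omega_j. \tag{4}$$
Averaging over all $M$ pieces gives $\lambda\ge-u_j+\beta_j-(1+1/m)\omega_j$. Since $\omega_j\le a_j$, the two bounds imply
$$\lambda\ge|u_j|+\beta_j-2a_j. \tag{5}$$
There are three kinds of index to check.

- For $k\in U\setminus\xi$, we have $g_{jk}\le u_j+\zeta+\beta_j-\omega_j<\lambda$, by (4).
- We have $g_{j0}\le\frac12|u_j|+\beta_j-3a_j<\lambda$, by (5).
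- In a block $l>j$, every partial derivative is at most $\beta_{j+1}+3a_j+4\zeta=\beta_j-3a_j$. This is less than $\lambda$, by (5).

So all the weights named in Change 3 are already zero. ∎

We can now bound the progress of an arbitrary algorithm.

**Lemma 9.** *For a suitable $n=\operatorname{poly}(K,N+1,J,M,1/\delta)$, every algorithm taking at most $N$ steps on the random base instance outputs, with probability at least $0.9$, a point $\hat x$ with*
$$f(\hat x)-f^*\ge10^{-3}e^{-2N/T^3}(f(0)-f^*).$$

*Proof.* Pad the run to exactly $N$ steps, and divide it into phases of $T^2$ steps. We disclose the hidden structure according to the following schedule.

- At the start of phase $j$, disclose $v_j$ and everything about the earlier blocks.
- When a sample $\xi$ is drawn in phase $j$, disclose the pieces of block $j$ indexed by $\xi$.

Let $U$ be the set of indices of block $j$ that are undisclosed just before a given step. Consider a simulated run in which that step is answered using the function $\tilde f$ of Lemma 8. This function depends only on the data disclosed by the end of the step.

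In the simulated run, each query is determined by the algorithm's random seed, the earlier samples and the previously disclosed data. Condition on all of these. The disclosure schedule is independent of the hidden structure, so the undisclosed structure is still uniformly distributed.

Each row has fewer than $T^2=m/4$ disclosed indices. By Hoeffding's inequality, $|\xi\cap U|\ge r/2$ fails with probability at most $e^{-r/8}$. Over all steps, the failure probability is at most $1/20$.

Next fix a query $x$. For $l>j$, the random signs give
$$\mathbb EX_l(x)^2,\ \mathbb EY_{lk}(x)^2\le4M^2\|x\|^2/n .$$
In block $j$, at least $n/2$ coordinates lie outside the disclosed pieces. The soft set and each undisclosed piece are uniformly random subsets of these coordinates. So $X_j(x)$ and $Y_{jk}(x)$, for $k\in U$, have the same mean. By the variance bound for sampling without replacement, each has variance at most $4M\|x\|^2/n$.

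Since $\|x\|^2\le2\rho(x)^2$, Chebyshev's inequality shows that each inequality in the definition of blindness fails with probability at most $32M^2/(n\delta^2)$. Treat the output as one more query, made in phase $\lfloor N/T^2\rfloor+1=J-T$. Choose
$$n\ge640\,(KN+1)\,J(M+1)M^2/\delta^2 .$$
Then all queries are blind with probability at least $19/20$.

When both events hold, Lemma 8 shows that each simulated answer is the true answer. Indeed, the two functions agree on a neighborhood of each query. By induction, the true run coincides with the simulated run.

The output $\hat x$ then satisfies $|u_l(\hat x)|<\delta\rho(\hat x)$ for the last $T$ blocks. Let $\Lambda_0=\|\hat x-x^*\|$, so that $\rho(\hat x)\le R_0+\Lambda_0$. By (1) and Lemma 7,
$$\Lambda_0\ge\sqrt T\,\big(16Ta_J-\delta R_0-\delta\Lambda_0\big).$$
For our choice of $\delta$, this gives $\Lambda_0\ge10T^{3/2}a_J$. By Lemmas 6 and 7,
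$$f(\hat x)-f^*\ge\frac\nu4\Lambda_0^2\ge\frac{Ta_J^2}8\ge\frac{a_J^2}{128}\,(f(0)-f^*).$$
Finally, $a_J\ge e^{-(J-1)/T}\ge e^{-1-N/T^3}$ and $128e^2<1000$. ∎

**Proof of Theorem 2.** Set
$$C_0=107200,\qquad T=\Big\lfloor\min\big\{\sqrt{\kappa/\tilde\kappa},\ \sqrt{\tilde\kappa/C_0}\big\}\Big\rfloor\ge1,\qquad \varphi=\frac{C_0T^2}{\tilde\kappa}\le1,\qquad N=\lfloor10\varphi t\rfloor .$$
Modify the base instance so that a sample loss equals $f_\xi/\varphi$ with probability $\varphi$, and is identically zero otherwise. This leaves $f$ and the common minimizer unchanged.

By Lemma 6, each loss is convex and $(1600T^2/\varphi)\mathbf D$-smooth, hence $\tilde\kappa\mathbf D$-smooth. We may take $L=268T^2/\varphi$ and $\mu=1/(400T^2)$. Then $L/\mu=T^2\tilde\kappa\le\kappa$, so the problem lies in $\mathcal F(\kappa,\tilde\kappa)$.

By Markov's inequality, with probability at least $0.9$ at most $N$ of the $t$ samples are nonzero. The zero samples can be simulated without access to the instance. So the conclusion of Lemma 9 holds with probability at least $0.8$. By averaging, it holds with that probability for some fixed hidden structure.

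Since $T\tilde\kappa\ge\tau/(2\sqrt{C_0})$,
$$\frac{2N}{T^3}\le\frac{20C_0t}{T\tilde\kappa}\le\frac{40C_0^{3/2}\,t}\tau .$$
This proves the error bound. The dimension is $d=Jn$, and $\log(1/a_J)=O(1+t/\tau)$. Hence $\log d=O(\log(K\tilde\kappa)+t/\tau)$. ∎

## Appendix B. Convergence of Algorithm 1: Proof of Theorem 3

Write $\|\cdot\|_*=\|\cdot\|_{\mathbf D^{-1}}$. Define the gradient error and the tilted objective by
$$e_s=G_s-\nabla f(w_s),\qquad F_s(x)=f(x)-f^*+\langle e_s,x-w^*\rangle .$$
The function $F_s$ has the same Bregman divergence $B$ as $f$, and $F_s(w^*)=0$. Let $Z_s=\mathbb E\|z-w^*\|^2$ at the end of epoch $s$, and put
$$V_s=\mathbb E\big[F_s(w_s)+2\|e_s\|_*^2\big].$$
We will use twice the inequality
$$|\langle e,x-w^*\rangle|\le\|e\|_*^2+\tfrac14\|x-w^*\|_{\mathbf D}^2\le\|e\|_*^2+\tfrac12\min\{B(x,w^*),B(w^*,x)\}. \tag{6}$$
In particular, $V_s\ge\frac12(\mathbb Ef(w_s)-f^*)$.

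Within epoch $s$, write $\theta=\theta_s$ and $\eta=\eta_s$. Note that $\theta\le\frac12$ and $\theta\eta L\le\frac14$. The next lemma shows that the inner loop leaves two negative Bregman terms. The lemma after it spends these terms on updating $G$.

**Lemma 10.**
$$\mathbb EF_{s-1}(w_s)\le(1-\theta)\,\mathbb EF_{s-1}(w_{s-1})+\frac\theta{2\eta b}(Z_{s-1}-Z_s)-\tfrac14\mathbb EB(w_{s-1},w_s)-\theta\,\mathbb EB(w^*,w_s).$$

*Proof.* Consider inner step $k$, which changes $z$ to $z^+$. Let $h=\nabla f_\xi(x_k)-\nabla f_\xi(w_{s-1})$ and $g=G_{s-1}+h$. Then $z^+=z-\eta g=y_k-\eta h$, and
$$\begin{aligned}\|z-w^*\|^2-\|z^+-w^*\|^2&=2\eta\langle g,y_k-w^*\rangle+\eta^2\|g\|^2-2\eta^2\langle g,h\rangle\\&\ge2\eta\langle g,y_k-w^*\rangle-\eta^2\|h\|^2 .\end{aligned}$$
Conditionally on the past, $g$ has mean $\nabla F_{s-1}(x_k)$. By (A2), $\|h\|^2$ has conditional mean at most $2L\,B(w_{s-1},x_k)$.

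Since $x_k=(1-\theta)w_{s-1}+\theta y_k$, the definition of $B$ gives
$$\begin{aligned}F_{s-1}(x_k)={}&(1-\theta)F_{s-1}(w_{s-1})+\theta\langle\nabla F_{s-1}(x_k),y_k-w^*\rangle\\&-(1-\theta)B(w_{s-1},x_k)-\theta B(w^*,x_k).\end{aligned}$$
Take expectations and substitute the bound on the inner product. The coefficient of $\mathbb EB(w_{s-1},x_k)$ becomes $\theta\eta L-(1-\theta)\le-\frac14$. Averaging over $k$ proves the lemma, because the distance terms telescope and $w_s$ is a uniformly chosen $x_k$. ∎

**Lemma 11.**
$$V_s\le\mathbb EF_{s-1}(w_s)+2(1-\theta)\,\mathbb E\|e_{s-1}\|_*^2+\tfrac14\mathbb EB(w_{s-1},w_s)+\theta\,\mathbb EB(w^*,w_s)+\frac{6\theta^2\sigma^2}b .$$

*Proof.* Condition on everything up to the choice of $w_s$. Then $e_s=(1-\theta)e_{s-1}+\chi$, where $\chi$ is the centered mean of $b$ independent copies of
$$(1-\theta)\big(\nabla f_\xi(w_s)-\nabla f_\xi(w_{s-1})\big)+\theta\big(\nabla f_\xi(w_s)-\nabla f_\xi(w^*)\big)+\theta\nabla f_\xi(w^*).$$
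By (A3) and $b\ge48\tilde\kappa$,
$$2\,\mathbb E\|\chi\|_*^2\le\tfrac14\mathbb EB(w_{s-1},w_s)+\tfrac{\theta^2}4\mathbb EB(w^*,w_s)+\frac{6\theta^2\sigma^2}b .$$
Since $\chi$ has conditional mean zero,
$$V_s=\mathbb EF_{s-1}(w_s)-\theta\,\mathbb E\langle e_{s-1},w_s-w^*\rangle+2(1-\theta)^2\mathbb E\|e_{s-1}\|_*^2+2\,\mathbb E\|\chi\|_*^2 .$$
Bound the inner product by (6). The claim follows because $\theta+2(1-\theta)^2\le2(1-\theta)$ and $\theta/2+\theta^2/4\le\theta$ for $\theta\le\frac12$. ∎

**Proof of Theorem 3.** Combining the two lemmas gives
$$V_s\le(1-\theta_s)V_{s-1}+\frac{\theta_s}{2\eta_sb}(Z_{s-1}-Z_s)+\frac{6\theta_s^2\sigma^2}b .$$
Multiplying by $(s+2)(s+3)$, we get
$$(s+2)(s+3)V_s\le(s+1)(s+2)V_{s-1}+\frac{8L}b(Z_{s-1}-Z_s)+\frac{24\sigma^2}b .$$

Let $\Delta_0=f(w_0)-f^*$. We have $\mathbb Ee_0=0$, and (A3) gives $\mathbb E\|e_0\|_*^2\le(4\tilde\kappa\Delta_0+2\sigma^2)/b$. Hence $6V_0\le7\Delta_0+24\sigma^2/b$. Also $Z_0\le2\Delta_0/\mu$. Summing over $s$ yields
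$$(S+2)(S+3)V_S\le\Big(7+\frac\kappa{3\tilde\kappa}\Big)\Delta_0+\frac{(S+1)\sigma^2}{2\tilde\kappa}.$$
The first claim follows from $\mathbb Ef(w_S)-f^*\le2V_S$ and $\kappa\ge\tilde\kappa$.

For the second claim, let $\epsilon_i=2^{-i}\Delta$ for $i=1,\dots,\lceil\log_2(\Delta/\epsilon)\rceil$. Start run $i$ from the output of run $i-1$, and use
$$S_i=\Big\lceil\max\big\{8\sqrt{\kappa/\tilde\kappa},\ 2\sigma^2/(\tilde\kappa\epsilon_i)\big\}\Big\rceil$$
epochs. By induction, the expected error after run $i$ is at most $\epsilon_{i-1}/4+\epsilon_i/2=\epsilon_i$. Run $i$ uses $O(\tilde\kappa S_i)$ samples, and summing over $i$ gives the stated total. ∎

## Appendix C. Rescaling the Coordinates: Proof of Proposition 4

Let $z$ have independent coordinates with density $\frac12e^{-|z_i|}$. For Lipschitz $\phi:\mathbb R^d\to\mathbb R$, we use the two facts
$$\mathbb E[\operatorname{sign}(z_i)\phi(z)]=\mathbb E\,\partial_i\phi(z),\qquad \operatorname{Var}\phi(z)\le4\,\mathbb E\|\nabla\phi(z)\|^2 .$$
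The first is integration by parts. The second is the Poincaré inequality for the two-sided exponential distribution (Bobkov and Ledoux, 1997).

Start from $\mathbf Q=L\mathbf I\succeq\mathbf D$ and perform $\lceil\log_2\kappa\rceil$ rounds. Each round halves some entries of $\mathbf Q$ while preserving $\mathbf Q\succeq\mathbf D$.

**One round.** Put $\hat f_\xi(z)=f_\xi(\mathbf Q^{-1/2}z)$ and $\hat f=\mathbb E\hat f_\xi$. The Hessian $\mathbf H_\xi(z)$ of $\hat f_\xi$ exists almost everywhere. It is symmetric, and $0\preceq\mathbf H_\xi\preceq\tilde\kappa\mathbf I$ because $\mathbf Q\succeq\mathbf D$.

Let $z'$ be an independent copy of $z$. One oracle step gives, for all $i$ at once,
$$U_i=\operatorname{sign}(z_i)\big(\partial_i\hat f_\xi(z)-\partial_i\hat f_\xi(z')\big).$$
By the first fact, its mean is
$$h_i=\mathbb E(\mathbf H_\xi(z))_{ii}=\mathbb E\,\partial_{ii}\hat f(z)\in[D_{ii}/Q_{ii},\ \tilde\kappa D_{ii}/Q_{ii}] .$$
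By the second fact,
$$\mathbb EU_i^2\le8\,\mathbb E(\mathbf H_\xi(z)^2)_{ii}\le8\tilde\kappa h_i .$$

The mean $\bar U_i$ of $\lceil256\tilde\kappa\rceil$ independent copies therefore has variance at most $h_i/32$. By Chebyshev's inequality, the event $\bar U_i\le\frac14$ has probability at most $\frac14$ if $h_i\ge\frac12$. It has probability at least $\frac34$ if $h_i\le\frac18$.

Repeat this test $O(\log(2d\log\kappa))$ times, and halve $Q_{ii}$ if the event occurs in a majority of the repetitions. By Hoeffding's inequality and a union bound, with probability at least $0.9$ the following holds in every round and for every $i$: the entry $Q_{ii}$ is halved if $h_i\le\frac18$, and it is kept if $h_i\ge\frac12$.

**Conclusion.** An entry is halved only when $D_{ii}/Q_{ii}\le h_i<\frac12$, so $\mathbf Q\succeq\mathbf D$ is preserved. For the upper bound there are two cases.

- If $Q_{ii}$ is kept in some round, then $\frac18<h_i\le\tilde\kappa D_{ii}/Q_{ii}$. So $Q_{ii}<8\tilde\kappa D_{ii}$ from that round on.
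- If $Q_{ii}$ is halved in every round, it ends at most $L/\kappa\le\mu$. We have $\mu\le\tilde\kappa D_{ii}$ because $f$ is $\mu\mathbf I$-strongly convex and $\tilde\kappa\mathbf D$-smooth.

In both cases $Q_{ii}\le8\tilde\kappa D_{ii}$. ∎
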